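# When to Mix Risk Clusters in Conservative Two-Stage Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study noiseless conservative two-stage group testing of a large population of independent samples, divided into clusters with known prevalence rates. Pool sizes and the number of tests per sample may both be limited. Attia, Chang and Tandon gave a lower bound on the expected number of tests for this problem, and proposed doubly constant pooling within each cluster. We replace their bound by the exact large-population optimum, which under finite limits is the value of a linear program. We also derive an explicit lower bound that accounts for both limits, and use these results to measure what is gained by mixing clusters. If the pool size limit is at least the reciprocal of every prevalence rate, cluster-wise doubly constant pooling is within 1% of the best conservative design. Under arbitrary limits it is within a factor of 2, and this constant is sharp. Finally, suppose that tests per sample are unlimited and the prevalence rates scale inversely with a growing pool size limit. We find the leading term of the optimum in this regime. It is attained by separating the low-risk clusters and merging all samples above a risk threshold.

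**Index Terms**—Pooled testing, two-stage group testing, heterogeneous prevalence, converse bounds.

## I. INTRODUCTION

A negative test on a pool of samples clears all of them at once. Dorfman [2] used this to reduce the cost of screening: test disjoint pools, then retest the members of the positive pools. *Conservative two-stage testing* keeps the individual retests but lets the first-stage pools overlap. When all samples have the same prevalence rate, the problem is well understood. Doubly constant designs [3], which fix both the pool size and the number of pools per sample, come very close to the known lower bounds [4], [5].

Laboratories can often sort samples into risk clusters before testing. Attia, Chang and Tandon [1] proposed a separate doubly constant design for each cluster, and proved a lower bound for all conservative designs [1, Theorem 1]. That bound treats every pool as if it held only lowest-risk samples, and it can be far from what is achievable. In one of their examples it gives about 0.107 tests per sample, while their scheme uses 0.175. It also does not reflect a limit on tests per sample, which they leave open. Their results therefore do not decide whether pools that mix clusters can do substantially better.

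**Main contributions:** All results concern independent samples, noiseless tests and known prevalence rates. Upper bounds are for a large population. Let $S$ be the largest permitted pool size.

1. We characterize the optimal conservative cost for every heterogeneity profile and every pair of limits (Theorem 1). Under finite limits, the error in the total number of tests is bounded independently of the population size.
2. We give an explicit lower bound, valid at every population size, with one term per cluster (Theorem 2). In the example above it gives 0.175.
3. Cluster-wise doubly constant pooling is within 1% of the conservative optimum when all prevalence rates are at least $1/S$. It is always within a factor of 2. For suitable limits and profiles, every design that keeps the clusters apart uses almost twice as many tests as a design that ignores them (Theorem 3).
4. For prevalence rates $x_c/S$ with $S\to\infty$ and unlimited tests per sample, we determine the leading constant of the optimum and a threshold scheme that attains it (Theorem 4).

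**Related work:** The closest work is [1], whose converse adapts that of Aldridge [4]. Like [1], [4] and Mézard and Toninelli [5], we start from a product bound on the probability that a negative sample is not cleared. For one cluster, the cost of a pool can be split equally among its members, as in [3], [5], and our Lemma 3 then reduces to the converse argument of [5]. Several clusters call for unequal shares, and choosing them is the main subject of this paper. Limits on pool size and tests per sample have also been studied for homogeneous populations under other recovery criteria [6], [7].

For disjoint pools, Hwang [8] showed that it is optimal to group samples that are consecutive in order of risk. McMahan, Tebbs and Bilder [9] studied risk-based arrangements in two-dimensional arrays. Lipnowski and Ravid [10] proved that different risks are never pooled together in a model of quarantine decisions. Our comparisons are against all overlapping first-stage designs.

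The optimization behind Theorem 4 has the form of a Bayesian persuasion problem. We borrow the price-function certificate of Dworczak and Martini [11] and the upper censorship rule studied by Kolotilin, Mylovanov and Zapechelnyuk [12], and we prove the version that is needed here.

## II. SYSTEM MODEL

There are $N$ samples in $C$ clusters. Cluster $c$ has $\alpha_cN$ samples, where the $\alpha_c>0$ sum to one and $N$ ranges over the values that make these sizes integers. Samples are independent, and a sample of cluster $c$ is positive with probability $p_c\in(0,1)$. We write
$$q_c=1-p_c,\qquad u_c=-\ln q_c,\qquad \bar p=\sum_c\alpha_cp_c,$$
and use $q,u$ in the same way for a generic rate $p$.

- *Stage 1:* A fixed family of pools, called the design, is tested. A pool is positive exactly when it contains a positive sample. Each pool has at most $S$ samples, and each sample is in at most $K$ pools.
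- *Stage 2:* Every sample that lies in no negative pool is tested individually.

The limits $S$ and $K$ are positive integers or $\infty$, with $1/\infty=0$. In the notation of [1], $S=s_{\max}$ and $K=r_{\max}-1$. Randomizing the design only averages the costs of deterministic designs, so it cannot help.

Let $T_N$ be the minimum expected total number of tests, divided by $N$, and let $T^{\rm opt}=\lim_N T_N$. Theorem 1 shows that the limit exists. We write $T^{\rm opt}(p)$ for its value on a single cluster of prevalence $p$. The best design whose pools never mix clusters then costs
$$T^{\rm sep}=\sum_c\alpha_cT^{\rm opt}(p_c).$$

## III. OVERVIEW OF KNOWN SCHEMES AND BOUNDS

Doubly constant pooling with $k$ pools per sample and $s$ samples per pool has normalized cost [3], [4]
$$T(p,k,s)=\frac ks+p+q\,(1-q^{s-1})^k. \tag{1}$$
The case $k=0$ is individual testing, with cost 1. Let $T^*(p)$ be the minimum of (1) over integers $0\le k\le K$ and $1\le s\le S$. The scheme of [1] costs $T^{\rm dc}=\sum_c\alpha_cT^*(p_c)$, so
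$$T^{\rm opt}\le T^{\rm sep}\le T^{\rm dc}.$$

Formula (1) also applies when clusters are merged. A short proof of this standard fact is included in Appendix A.

**Lemma 1:** Let $k\le K$ and $s\le S$ be integers. Any $N'$ samples with average prevalence $p'$ can be tested with $N'T(p',k,s)+O(1)$ expected tests. The constant depends only on $C,k,s$.

In particular, $T^{\rm opt}\le T^*(\bar p)$. Next we state the bound to be improved, in the form it takes for large $N$.

**Lemma 2 ([1, Theorem 1]):** Let $S\ge2$, $q_*=\max_cq_c$, and
$$f=\max_{2\le w\le S}\{-w\ln(1-q_*^{w})\},\qquad g=\max_{2\le w\le S}\{-w\ln(1-q_*^{w-1})\}.$$
Then
$$T^{\rm opt}\ge\max\Big\{\frac{1+\ln f}{f},\ \ \bar p+\frac{1+\ln g+\sum_c\alpha_c\ln q_c}{g}\Big\}. \tag{2}$$

Another general converse is the entropy bound $T^{\rm opt}\ge\sum_c\alpha_cH(p_c)$, where $H$ is the binary entropy in bits. It depends on neither limit.

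## IV. MAIN RESULTS AND DISCUSSIONS

### A. The Exact Optimum

The *type* of a pool is the vector $w=(w_1,\dots,w_C)$ that counts its members from each cluster. Its size $|w|=\sum_cw_c$ lies between 1 and $S$. Define
$$U(w)=\sum_cw_cu_c,\qquad h_{c,w}=1-e^{-(U(w)-u_c)}\quad(w_c\ge1).$$
Thus $h_{c,w}$ is the probability that the pool is positive, given that a specified member from cluster $c$ is negative.

A *schedule* $\sigma$ for cluster $c$ is a finite multiset of at most $K$ types, each with $w_c\ge1$. It lists the pools that a sample joins, and it may be empty. Put
$$R_{c,\sigma}=p_c+q_c\prod_{w\in\sigma}h_{c,w}.$$

A *sharing rule* $\theta$ charges a real amount $\theta_{c,w}$ to each cluster-$c$ member of a pool of type $w$. It must satisfy $\sum_cw_c\theta_{c,w}\le1$ for every $w$. Define
$$\Lambda(\theta)=\sum_c\alpha_c\inf_\sigma\Big\{\sum_{w\in\sigma}\theta_{c,w}+R_{c,\sigma}\Big\}. \tag{3}$$

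The next two results are proved in Appendix B.

**Lemma 3:** For all $N,S,K$ and every sharing rule, $T_N\ge\Lambda(\theta)$.

**Theorem 1:** Let $S$ and $K$ be finite, and let $\Lambda^*=\max_\theta\Lambda(\theta)$, which is the value of a finite linear program. There is a constant $B=B(C,S,K)$ such that, for every profile and every $N$,
$$\Lambda^*\le T_N\le\Lambda^*+\frac BN .$$
In particular, $T^{\rm opt}=\Lambda^*$. If a limit is infinite, $T^{\rm opt}$ exists and equals the infimum of $\Lambda^*$ over finite limits $S'\le S$ and $K'\le K$.

Theorem 1 leaves no room for a stronger large-population converse, and it settles the dependence on tests per sample. However, the program and the constant $B$ can be very large. We now turn to sharing rules that can be evaluated explicitly.

### B. An Explicit Lower Bound

Suppose each member pays the fraction $u_c/U(w)$ of its pool. With $s=U(w)/u_c$, this share is $1/s$ and $h_{c,w}=1-q_c^{s-1}$. To that member, a mixed pool is therefore equivalent to a pool from its own cluster, of *real* size $s\ge1$.

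The sizes seen by one sample may differ from pool to pool. The following lemma shows that this gives no advantage.

**Lemma 4:** Fix $q\in(0,1)$ and put $h(s)=1-q^{s-1}$. For any real $s_1,\dots,s_k\ge1$ with $k\geq 1$, there are an integer $1\le j\le k$ and a real $s\ge1$ such that
$$\frac js\le\sum_{i=1}^k\frac1{s_i}\qquad\text{and}\qquad h(s)^j\le\prod_{i=1}^kh(s_i).$$

To account for the pool size limit, we also charge for the place that a sample occupies. For $\beta\in[0,1]$, define
$$D_\beta(p)=\inf_{k,\,s}\Big\{\frac{\beta k}{S}+\frac{(1-\beta)k}{s}+p+q\,(1-q^{s-1})^k\Big\}, \tag{4}$$
where $k$ ranges over the integers $0\le k\le K$ and $s$ over all reals $s\ge1$. Lemma 4 and the next theorem are proved in Appendix C.

**Theorem 2:** For every profile, all $N,S,K$, and every $\beta\in[0,1]$,
$$T_N\ge\sum_c\alpha_cD_\beta(p_c). \tag{5}$$

Taking $C=N$ shows that (5) also covers a population in which every sample has its own risk. Note that $D_0$ is simply (1), minimized without requiring the pool size to be an integer.

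### C. The Cost of Keeping Clusters Apart

The following theorem is proved in Appendix D.

**Theorem 3:**

1) For every $K$ and every $p\ge1/S$,
$$D_0(p)\le T^*(p)\le\Big(1+\min\Big\{\frac1{100},\frac{D_0(p)^2}{4}\Big\}\Big)D_0(p).$$
Consequently, if all $p_c\ge1/S$, and in particular if $S=\infty$,
$$\sum_c\alpha_cD_0(p_c)\le T^{\rm opt}\le T^{\rm dc}\le1.01\sum_c\alpha_cD_0(p_c).$$

2) For every profile and all $S,K$,
$$T^{\rm dc}\le2\sum_c\alpha_cD_{1/2}(p_c)\le2\,T^{\rm opt}.$$

3) For every $\varepsilon\in(0,1)$, there are finite $S,K$ and a two-cluster profile such that
$$T^{\rm sep}\ge(2-\varepsilon)\,T^*(\bar p)\ge(2-\varepsilon)\,T^{\rm opt}.$$

The ratio of (5) to (2) is unbounded. To see this, take $S=K=\infty$ and two equal clusters, and let $p_1\to0$. Then $f,g\to\infty$, so (2) tends to $p_2/2$. By part 1 and the entropy bound, (5) with $\beta=0$ stays above $H(p_2)/2.02$. Finally, $H(p_2)/p_2\to\infty$ as $p_2\to0$.

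In [1], the benefit of separating clusters is explained by concavity of $T^*$, observed numerically without a pool size limit. Part 3 shows that concavity can fail under the two limits, and that separation can then be costly.

### D. Optimal Mixing Under a Binding Pool Size Limit

Let $K=\infty$. Fix the fractions $\alpha_c$ and numbers $0<x_1<\dots<x_C$, and set $p_c=x_c/S$. Thus $x_c$ is the expected number of positives in a full pool from cluster $c$. Define
$$\ell(x)=-\ln(1-e^{-x}),\qquad G(x)=\begin{cases}1/\ell(x),&0<x\le\ln2,\\ x/(\ln2)^2,&x\ge\ln2.\end{cases}$$

Order the population by increasing risk. Let $x(t)$, $0<t<1$, be the nondecreasing step function that equals $x_c$ on an interval of length $\alpha_c$.

The *threshold scheme* with parameter $\tau$ pools the lowest fraction $\tau$ of the samples cluster by cluster. It merges all other samples into one group. Every group uses doubly constant pooling. Put
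$$\bar x(\tau)=\frac1{1-\tau}\int_\tau^1x(t)\,dt,\qquad V(\tau)=\int_0^\tau G(x(t))\,dt+(1-\tau)\,G(\bar x(\tau)).$$

The following theorem is proved in Appendix E.

**Theorem 4:** In this setting, let $V^*=\min_{0\le\tau\le1-\alpha_C}V(\tau)$. As $S\to\infty$, with $N\to\infty$ taken first,
$$T^{\rm opt}=\frac{V^*\ln S+O(1)}{S},\qquad T^{\rm sep}=\frac{\big(\sum_c\alpha_cG(x_c)\big)\ln S+O(1)}{S}.$$
The threshold scheme with a minimizing $\tau$ attains the first expression. The $O(1)$ terms depend on the $\alpha_c$ and $x_c$.

Let $x_0\approx0.227$ be the unique solution of $e^x\ell(x)=2$. Then:

- If $x_C\le x_0$, then $V^*=\sum_c\alpha_cG(x_c)$. Full separation is optimal to leading order.
- If $x_1\ge x_0$ or $\bar x(0)\ge\ln2$, then $V^*=G(\bar x(0))$. Ignoring the clusters is optimal to leading order.

The reason for mixing is that pools from a high-risk cluster have empty places, while full pools from a low-risk cluster are positive less often than is efficient. Merging the two uses the empty places.

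*Remark:* The formula for $T^{\rm opt}$ in Theorem 4 also holds when Stage 2 may be any family of parallel pooled tests that guarantees exact recovery. The argument is the usual one (cf. [5]). Let $Z$ be the set of negative samples not cleared in Stage 1. Making any subset of $Z$ positive leaves all first-stage outcomes unchanged. Stage 2 must distinguish these $2^{|Z|}$ cases, so it needs at least $|Z|$ tests. The conservative requirement therefore costs at most $\bar p=O(1/S)$ tests per sample.

## V. NUMERICAL COMPARISONS

We use the profile $p=(0.005,0.05,0.5)$, $\alpha=(0.8,0.12,0.08)$ from [1], with $K=\infty$. The entries below are rounded evaluations of the formulas above. No proof depends on them.

| Tests per sample | $S=\infty$ | $S=16$ |
|---|---|---|
| Lower bound of [1] | 0.107 | 0.161 |
| Entropy bound | 0.151 | 0.151 |
| Theorem 2 | **0.175** ($\beta=0$) | **0.214** ($\beta=1/2$) |
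| Cluster-wise doubly constant pooling | 0.175 | 0.233 |
| Low- and medium-risk clusters merged | – | 0.226 |

- *No pool size limit:* The cluster-wise scheme uses $(k,s)=(7,147)$ and $(3,13)$ for the first two clusters, and tests the third individually. Theorem 2 matches it to three decimals.
- *Pools of at most 16 samples:* The first pair becomes $(2,16)$. It is better to merge the first two clusters and use $(2,16)$ for their union.
- *The regime of Theorem 4:* For $x=(0.05,20)$ and $\alpha=(0.975,0.025)$, we have $\sum_c\alpha_cG(x_c)\approx1.363$ and $V^*\le V(0)\approx1.160$. For large $S$, every separated design uses at least 17% more tests than the optimum.

## VI. CONCLUSION

We determined the optimal cost of conservative two-stage testing for a large heterogeneous population, and bounded the loss from keeping clusters apart. The loss is at most 1% when every prevalence rate is at least $1/S$. Its supremum over all profiles and limits is a factor of 2. In the regime of Theorem 4, a single risk threshold gives a design that is optimal to leading order.

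Two questions remain open here. One is whether a similarly simple optimal design exists when both limits bind. The other is how these conclusions change under noise or dilution.

## APPENDIX A: PROOF OF LEMMA 1

The case $k=0$ is trivial. Otherwise, take the grid $\{1,\dots,s\}^k$ with $M=s^k$ positions, and use its axis-parallel lines as pools. The $k$ lines through a position are otherwise disjoint. With i.i.d. statuses of prevalence $p'$, the expected cost is therefore $M\,T(p',k,s)$.

Let $\alpha'_c$ be the cluster fractions among the $N'$ samples. For each labeling $(c_1,\dots,c_M)$ of the positions by clusters, take $(N'/M)\prod_i\alpha'_{c_i}$ copies of the grid, allowing fractional copies for the moment. This uses exactly $\alpha'_cN'$ samples of cluster $c$. The total cost is $N'T(p',k,s)$, because independent labels with law $\alpha'$ produce i.i.d. statuses of prevalence $p'$.

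Round each number of copies down. At most $MC^M$ samples are left over, and we test them individually. ∎

## APPENDIX B: PROOFS OF LEMMA 3 AND THEOREM 1

### A. Converse

Fix a design and a sample of cluster $c$ with schedule $\sigma$. Condition on this sample being negative. The events that its pools are positive are increasing in the other statuses, which are independent. Harris's inequality [13] states that increasing events under a product measure are positively correlated. Hence all these pools are positive with conditional probability at least $\prod_{w\in\sigma}h_{c,w}$.

A positive sample is always retested. So the sample is retested with probability at least $R_{c,\sigma}$. Equality holds if no two pools share more than one sample.

The shares collected from any pool total at most 1. The number of pools is thus at least the sum, over all samples, of $\sum_{w\in\sigma}\theta_{c,w}$. Adding the two stages and minimizing over each schedule proves Lemma 3. ∎

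### B. Duality

Let $S,K$ be finite. Consider the program in nonnegative variables $z_w$ and $y_{c,\sigma}$:
$$\text{minimize}\quad\sum_wz_w+\sum_{c,\sigma}y_{c,\sigma}R_{c,\sigma} \tag{6}$$
subject to $\sum_\sigma y_{c,\sigma}=\alpha_c$ for all $c$, and
$$w_cz_w=\sum_\sigma\sigma(w)\,y_{c,\sigma}\quad\text{whenever }w_c\ge1. \tag{7}$$
Here $\sigma(w)$ is the multiplicity of $w$ in $\sigma$. Empty schedules give a feasible point, and the objective is nonnegative.

The dual maximizes $\sum_c\alpha_c\nu_c$ over real $\nu_c$ and $\theta_{c,w}$, subject to
$$\sum_cw_c\theta_{c,w}\le1,\qquad \nu_c\le\sum_{w\in\sigma}\theta_{c,w}+R_{c,\sigma}.$$
By strong duality, both optima are attained and equal $\Lambda^*$.

### C. Construction

We first show that every nonnegative integer solution $(z,y)$ of (7) has a multiple that is realized by a design with cost exactly (6). The tool is a standard graph lift [14].

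Create $z_w$ pools of type $w$, each with $w_c$ places for cluster $c$. Create $y_{c,\sigma}$ samples of cluster $c$ with schedule $\sigma$. By (7), the requests in the schedules can be matched to the places. This gives a bipartite multigraph of samples and pools, with edge set $E$.

Let $\Gamma=(\mathbb Z/3\mathbb Z)^E$, with unit vectors $\mathbf 1_e$. Replace each vertex $v$ by copies $(v,a)$, $a\in\Gamma$. For each edge $e$ between sample $n$ and pool $t$, join $(n,a)$ to $(t,a+\mathbf 1_e)$ for all $a$. Types and schedules are preserved, and there are no parallel edges.

A four-cycle in the lift would project to edges $e_1,e_2,e_3,e_4$, with cyclically consecutive ones distinct, such that
$$\mathbf 1_{e_1}+\mathbf 1_{e_3}=\mathbf 1_{e_2}+\mathbf 1_{e_4}.$$
The $e_1$ coordinate is 1 or 2 on the left and 0 on the right, which is impossible. So no two pools share two samples. The expected cost is therefore (6), evaluated at $|\Gamma|(z,y)$.

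The nonnegative solutions of (7) form a rational polyhedral cone that depends only on $C,S,K$. It has finitely many integer generators $b_1,\dots,b_J$. After scaling, each is realized by a design as above. Let $B$ be the total number of samples in these $J$ designs.

Write $N$ times an optimal solution of (6) as $\sum_ja_jb_j$ with $a_j\ge0$. Use $\lfloor a_j\rfloor$ disjoint copies of design $j$. This needs at most $\alpha_cN$ samples of cluster $c$, and leaves at most $B$ samples to be tested individually. The cost is at most $N\Lambda^*+B$.

Finally, suppose a limit is infinite. Every design obeys some finite limits, so $T_N$ is at least the stated infimum. For each pair of finite limits, the construction gives $\limsup_NT_N\le\Lambda^*$. ∎

## APPENDIX C: PROOFS OF LEMMA 4 AND THEOREM 2

### A. Equalizing the Pool Sizes

Let $\Theta=\sum_i1/s_i$. If $\Theta\ge1$, take $j=s=1$. Otherwise put $\psi(t)=-\ln h(1/t)$ and $\psi(0)=0$. This function is continuous on $[0,1)$.

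Choose $t_1,\dots,t_k\ge0$ with sum $\Theta$ to maximize $\sum_i\psi(t_i)$. It suffices to show that the positive $t_i$ are all equal. We can then let $j$ be their number and take $s=j/\Theta$.

Suppose that $t_1\ne t_2$ are both positive. Moving mass between them gives the necessary conditions
$$\psi'(t_1)=\psi'(t_2),\qquad\psi''(t_1)+\psi''(t_2)\le0. \tag{8}$$
Put $U=u/t$ and $\gamma=U^2/(e^{U-u}-1)$. Differentiating $\psi=-\ln(1-e^{u-U})$ gives
$$\psi'(t)=\frac\gamma u,\qquad\psi''(t)=\frac{\gamma}{u^2}\,(U^2-2U+\gamma).$$
Thus $U_1$ and $U_2$ give the same $\gamma>0$, and
$$U_i^2+\gamma=\gamma e^{U_i-u},\qquad i=1,2.$$
Write $\{U_1,U_2\}=\{m-d,m+d\}$ with $d>0$. Dividing the sum of these two equations by their difference yields
$$m^2+d^2+\gamma=2md\coth d>2m.$$
Hence
$$\psi''(t_1)+\psi''(t_2)=\frac{2\gamma}{u^2}\,(m^2+d^2+\gamma-2m)>0,$$
which contradicts (8). ∎

### B. The Sharing Rule

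Take
$$\theta_{c,w}=\frac\beta S+(1-\beta)\frac{u_c}{U(w)}.$$
The shares in a pool total $\beta|w|/S+1-\beta\le1$.

For a schedule $w^1,\dots,w^k$ of cluster $c$, put $s_i=U(w^i)/u_c\ge1$. The expression in braces in (3) is
$$\frac{\beta k}S+(1-\beta)\sum_i\frac1{s_i}+p_c+q_c\prod_i(1-q_c^{s_i-1}).$$
For $k\ge1$, Lemma 4 shows that this is at least $D_\beta(p_c)$. For $k=0$ it equals $1\ge D_\beta(p_c)$. Lemma 3 completes the proof. ∎

## APPENDIX D: PROOF OF THEOREM 3

### A. The 1% Bound

Clearly $D_0(p)\le T^*(p)\le1$, so we may assume $D_0(p)<1$. Write $T(k,s)$ for (1) with real $s$, and put $U=us$ and $h=1-e^{u-U}$. We have
$$T(k,s)-T(k-1,s)=\frac1s-e^{-U}h^{k-1}. \tag{9}$$
So $T(k,s)<1$ requires $sq^s>1$, which bounds $s$. It also requires $k<s$. The infimum $D_0(p)$ is therefore attained, at some $k\ge1$ and $s>1$. Fix this minimizer.

*Location of the minimizer.* The condition $\partial T/\partial s=0$ reads
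$$\frac1s=Ue^{-U}h^{k-1}. \tag{10}$$
The difference (9) is nonpositive at the minimizer, so $U\le1$. Thus $s\le1/u<1/p\le S$, and both neighboring integers are admissible pool sizes.

Since $Ue^{-U}\le1/e$ and $h\le1-1/e$, (10) gives
$$s\ge e\cdot1.58^{k-1}.$$
In particular, $s\ge6.7$ for $k=3$, and $s\ge2k$ for $k\ge4$. For $k=2$ we have $s\ge4.9$. Indeed, if $s\le5$, then $h\le1-e^{-4/5}<0.551$, so $s\ge e/0.551>4.9$.

*Sensitivity to the pool size.* Define $b(s)=1-q^s$ if $k=1$, and $b(s)=q(1-q^{s-1})^k$ if $k\ge2$. Then $T(k,s)$ equals $k/s+b(s)$ plus a nonnegative constant. The elasticity $m=sb'(s)/b(s)$ is
$$m=\frac U{e^U-1}\quad(k=1),\qquad m=\frac{kU}{e^{U-u}-1}=\frac{ks}{s-1}\cdot\frac{u(s-1)}{e^{u(s-1)}-1}\quad(k\ge2).$$
In both cases it decreases with $s$. So $\ln b$ is concave in $\ln s$, and $b(se^v)\le b(s)e^{mv}$ whenever $se^v>1$.

At the minimizer we have $m\le k$. This is immediate for $k=1$. For $k\ge2$, (10) and $U\le1$ give
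$$u=U^2e^{-U}h^{k-1}\le U^2e^{-U}(1-e^{-U})\le\frac{U^2}4\le U-\ln(1+U),$$
so $e^{U-u}-1\ge U$.

*Rounding.* Let $n=se^v$ be the integer nearest to $s$ on the logarithmic scale. Stationarity says that $k/s=mb(s)$. Hence $D_0(p)\ge(m+1)b(s)$, and
$$T(k,n)-D_0(p)\le b(s)\big[m(e^{-v}-1+v)+(e^{mv}-1-mv)\big].$$
For $|z|<3$, the power series gives $e^z-1-z\le z^2/(2(1-|z|/3))$. Therefore, provided $k|v|<3$,
$$\frac{T(k,n)}{D_0(p)}-1\le\frac{mv^2}{2(1-k|v|/3)}. \tag{11}$$

For $s\in[j,j+1]$ with $j$ an integer, $|v|$ is at most both $\frac12\ln(1+1/j)$ and $\ln((j+1)/s)$. Also, if $k=1$ and $s<4$, then (10) gives $U>1/4$, so $m\le1/(1+U/2)\le8/9$. We obtain the following upper bounds.

| Case | $m$ | $\lvert v\rvert$ | Right side of (11) |
|---|---|---|---|
| $k=1,\ e\le s<4$ | $8/9$ | 0.144 | 0.0097 |
| $k=1,\ s\ge4$ | 1 | 0.112 | 0.0066 |
| $k=2,\ s\ge4.9$ | 2 | 0.092 | 0.0091 |
| $k=3,\ s\ge6.7$ | 3 | 0.067 | 0.0073 |
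| $k\ge4,\ s\ge2k$ | $k$ | $1/(4k)$ | $3/(88k)<0.0086$ |

This proves the bound $1/100$.

In every row $k|v|\le1/4$. Moreover, $|v|\le1/(2s-1)\le0.62/s$, because some integer is within $1/2$ of $s$ and $s\ge e$. So (11) is also at most $k/(4s^2)$. Since $D_0(p)\ge k/s$, this is at most $D_0(p)^2/4$. Summing over the clusters and applying Theorem 2 proves part 1.

### B. The Factor of 2

Fix $1\le k\le K$ and a real $s\ge1$, and let $n=\min\{S,\lceil s\rceil\}$. Then $k/n\le k/S+k/s$.

Put $h=1-q^{s-1}$ and $z=1-q^s$. Since $n\le s+1$, we have $1-q^{n-1}\le z$. Also,
$$q(z^k-h^k)\le qkz^{k-1}(z-h)=p\cdot kz^{k-1}(1-z)\le p,$$
because $kz^{k-1}(1-z)$ is a binomial probability. It follows that
$$T^*(p)\le T(p,k,n)\le\frac kS+\frac ks+2p+qh^k\le2\Big(\frac k{2S}+\frac k{2s}+p+qh^k\Big).$$
The term $k=0$ in (4) equals 1 and causes no difficulty. Hence $T^*(p)\le2D_{1/2}(p)$, and Theorem 2 gives part 2.

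### C. Sharpness

Fix a finite $K\ge2$, $x>0$ and $\beta\in[0,1)$. Set $p=xS^{-(K+1)/K}$. We claim that
$$\liminf_{S\to\infty}S\,D_\beta(p)\ge\beta K+(K+1)\big((1-\beta)x\big)^{K/(K+1)}. \tag{12}$$

Fix $\delta\in(0,1)$ and write $U=us$. By Jensen's inequality, $p+qh^k\ge(p+qh)^k=(1-e^{-U})^k$. The terms of (4) with $k=0$ or $U>\delta$ are thus bounded below by a positive constant independent of $S$.

For the remaining terms, $1-e^{-U}\ge(1-\delta)U$. By the AM–GM inequality and $u\ge p$, each such term is at least
$$\frac{\beta k}S+(1-\delta)^K\Big(\frac{k(1-\beta)u}U+U^k\Big)\ge\frac{\beta k}S+(1-\delta)^K(k+1)\big((1-\beta)p\big)^{k/(k+1)}.$$
After multiplication by $S$, this diverges for every $k<K$. Taking $k=K$ and letting $\delta\to0$ proves (12).

Now take two clusters with
$$(\alpha_1,\alpha_2)=\Big(1-\frac1K,\ \frac1K\Big),\qquad(p_1,p_2)=\Big(\frac1K,\ K\Big)S^{-(K+1)/K}.$$
Apply Theorem 2 and (12) to each cluster alone, letting $\beta\to1$ for the first and taking $\beta=0$ for the second. This gives
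$$\liminf_{S\to\infty}S\,T^{\rm sep}\ge K-1+(K+1)K^{-1/(K+1)}.$$

On the other hand, $\bar p\le(1+1/K)S^{-(K+1)/K}$. Hence
$$S\,T^*(\bar p)\le S\,T(\bar p,K,S)\le K+S\bar p+S(S\bar p)^K\le K+e+o(1).$$
The ratio of the two limiting bounds tends to 2 as $K\to\infty$. Together with Lemma 1, this proves part 3. ∎

## APPENDIX E: PROOF OF THEOREM 4

### A. The Shape of $G$

Let $F=1/\ell$ on $(0,\infty)$. Differentiation gives
$$F'(x)=\frac1{(e^x-1)\ell(x)^2}>0,\qquad F''(x)=\frac{2-e^x\ell(x)}{(e^x-1)^2\ell(x)^3}.$$
The function $e^x\ell(x)=\sum_{j\ge0}e^{-jx}/(j+1)$ decreases strictly from $\infty$ to 1. So $F$ is strictly concave before $x_0$ and strictly convex after it.

The function $xF'-F$ has derivative $xF''$, tends to 0 as $x\to0$, and vanishes at $\ln2$. It is therefore negative on $(0,\ln2)$ and positive afterwards, and $x_0<\ln2$. Setting $G(0)=0$, we conclude the following.

- $G$ is increasing and continuously differentiable on $(0,\infty)$.
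- $G\le F$, and $G(x)/x$ is nonincreasing.
- $G$ is strictly concave on $[0,x_0]$, strictly convex on $[x_0,\ln2]$, and linear afterwards.

The special cases in Theorem 4 follow. If $x_C\le x_0$, concavity gives $V(\tau)\ge\sum_c\alpha_cG(x_c)=V(1-\alpha_C)$. If $x_1\ge x_0$, convexity gives $V(\tau)\ge V(0)$. If $\bar x(0)\ge\ln2$, then $G(x)\ge x/(\ln2)^2$ gives $V(\tau)\ge\bar x(0)/(\ln2)^2=V(0)$.

### B. Achievability

Consider a group with average prevalence $x/S$, and put $y=\min\{x,\ln2\}$. Choose
$$s=\Big\lfloor\frac{Sy}x\Big\rfloor\le S,\qquad h=1-\Big(1-\frac xS\Big)^{s-1},\qquad k=\Big\lceil\frac{\ln S}{\ln(1/h)}\Big\rceil.$$
Then $\ln(1/h)=\ell(y)+O(1/S)$ and $h^k\le1/S$. Since $x/(y\ell(y))=G(x)$,
$$T(x/S,k,s)\le\frac ks+\frac{x+1}S=\frac{G(x)\ln S+O(1)}S.$$
Applying Lemma 1 to each group of the threshold scheme gives cost at most $(V(\tau)\ln S+O(1))/S$.

### C. A Price Function

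We construct a concave function $\varphi$ on $(0,\infty)$ such that
$$0<\varphi\le G,\qquad\sum_c\alpha_c\varphi(x_c)=V^*. \tag{13}$$

Let $L_b$ be the tangent line to $G$ at $b$, and let $\Delta_b=G-L_b$. The line has positive slope. Also $L_b(0)\ge0$, because $G(x)/x$ is nonincreasing.

Suppose $b\ge x_0$. Then $\Delta_b\ge0$ on $[x_0,\infty)$, $\Delta_b$ is strictly concave on $[0,x_0]$, and $\Delta_b(0)\le0$. So there is a point $a\in[0,x_0]$ such that $\Delta_b$ is negative on $[0,a)$, zero at $a$, and positive on $(a,x_0)$.

The function $\varphi_b=\min\{G,L_b\}$ equals $G$ up to $a$ and $L_b$ afterwards. It is positive on $(0,\infty)$. It is concave, because either $a=0$ or $\Delta_b'(a)\ge0$.

If $x_C\le x_0$, take $b=x_0$. Then $a=x_0$, and $\varphi_b$ satisfies (13).

If $x_C>x_0$, let $\tau$ be the smallest minimizer of $V$ on $[0,1-\alpha_C]$, and take $b=\bar x(\tau)$. Let $x^+$ and $x^-$ be the right and left limits of $x(t)$ at $\tau$, the latter defined when $\tau>0$. The one-sided derivatives of $\bar x$ at $\tau$ are $(b-x^\pm)/(1-\tau)$. Therefore
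$$V'(\tau\pm)=G(x^\pm)-G(b)+G'(b)(b-x^\pm)=\Delta_b(x^\pm).$$

*First, $b>x_0$ and $x^+\ge a$.* If $\tau=1-\alpha_C$, then $b=x^+=x_C>x_0$. Otherwise $x^+<b$, and minimality gives $\Delta_b(x^+)\ge0$. Strict concavity of $G$ on $[0,x_0]$ then rules out $b\le x_0$, and the same inequality gives $x^+\ge a$.

*Second, $x^-\le a$ if $\tau>0$.* Here $x^-<b$, and minimality gives $\Delta_b(x^-)\le0$. Suppose $x^->a$. Then $x^-\ge x_0$ and $\Delta_b(x^-)=0$. So the convex function $G$ is affine on $[x^-,b]$, which forces $x^-\ge\ln2$. But $G$ is linear on $[\ln2,\infty)$, so $V$ is constant on a left neighborhood of $\tau$. This contradicts the choice of the smallest minimizer.

Combining the two facts,
$$\sum_c\alpha_c\varphi_b(x_c)=\int_0^\tau G(x(t))\,dt+\int_\tau^1L_b(x(t))\,dt=V(\tau),$$
which proves (13).

### D. Converse

Put $\pi_c=\varphi(x_c)$ and $A=2(x_C/x_1)\max_c\pi_c$. Consider a type with $2\le|w|\le S$, and let $X=\sum_cw_cx_c/S$. Concavity of $\varphi$ and monotonicity of $G(x)/x$ give
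$$\sum_cw_c\pi_c\le|w|\,G\Big(\frac{SX}{|w|}\Big)\le S\,G(X)\le\frac S{\ell(X)}. \tag{14}$$

For $w_c\ge1$, define $\rho_c$ by $\rho_cX=X-x_c/S$. Since $u_j\ge p_j$ for every cluster $j$, we have $U(w)-u_c\ge\rho_cX$. Moreover,
$$\frac1{\rho_c}\le1+\frac{x_C}{(|w|-1)x_1}.$$
Concavity of $1-e^{-x}$ gives $\ell(\rho X)\le\ell(X)+\ln(1/\rho)$ for $0<\rho\le1$. As $\ell$ is decreasing, (14) yields
$$\sum_cw_c\pi_c\,\ell(U(w)-u_c)\le S+\frac{|w|}{|w|-1}\cdot\frac{x_C}{x_1}\max_c\pi_c\le S+A. \tag{15}$$

Set $\lambda_c=\pi_c/(S+A)$. Define $\theta_{c,w}=\lambda_c\,\ell(U(w)-u_c)$ for $|w|\ge2$, and $\theta_{c,w}=1$ for $|w|=1$. By (15), this is a sharing rule.

For a schedule without singleton pools, let $L=\sum_{w\in\sigma}\ell(U(w)-u_c)$. Its term in (3) is
$$\lambda_cL+p_c+q_ce^{-L}\ge\lambda_cL+e^{-L}\ge\lambda_c(1-\ln\lambda_c).$$
A schedule with a singleton pool has term at least 1, which is also at least $\lambda_c(1-\ln\lambda_c)$. Lemma 3 and (13) now give, for every $N$,
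$$T_N\ge\sum_c\alpha_c\lambda_c(1-\ln\lambda_c)=\frac{V^*\ln S+O(1)}S.$$
This matches the threshold scheme. The formula for $T^{\rm sep}$ follows by applying the case $C=1$ to each cluster. ∎
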